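\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\Hold}{\mathbf{Hold}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Subgame Perfect Equilibria in the Gale-Shapley Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which $k$ designated women announce complete preference lists one after another, all other lists are fixed and known, and the men-proposing Gale-Shapley algorithm is then run. The case $k=1$ is the classical problem of manipulation by one woman. Already for $k=2$, there are instances in which every pure subgame perfect equilibrium gives a matching that is unstable for the true preferences. We determine the complexity of the game for every $k$. For $k\le 3$, the outcome of a pure subgame perfect equilibrium can be computed in polynomial time. Under a lexicographic rule for breaking ties, deciding whether the first woman obtains a given man or a better one is $\Sigma^p_{k-3}$-complete for each fixed $k\geq 4$, and PSPACE-complete when $k$ is part of the input. The lower bounds hold whichever pure subgame perfect equilibrium is played.
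\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley \cite{GS62}, each of $n$ men and $n$ women ranks the members of the other side. The men-proposing Gale-Shapley algorithm (GS-M) finds a matching in which no man and woman prefer each other to their partners. A man cannot profit from giving this algorithm a false list \cite{DF81}. A woman sometimes can, even when her list must be complete. Teo, Sethuraman and Tan \cite{TST01} showed how she can find her best list in polynomial time if all other lists stay as they are.

The other lists need not stay as they are. Gupta, Iwama and Miyazaki \cite{GIM15} give an example in which one woman's manipulation provokes a reply from another, and the first woman ends up worse off than before. This leads them to treat a manipulation as safe when its outcome is stable for the true preferences $P$, or \emph{$P$-stable}. They call a set of stated lists a \emph{$P$-stable Nash equilibrium} if no woman has a profitable safe manipulation, and they recognize such equilibria in polynomial time.

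Stability serves there as a substitute for working out the replies. We ask what happens if the replies are worked out. Suppose that $k$ women, the \emph{movers}, announce their lists in a known order. Each announcement is public and final, and each mover foresees how the later ones will respond. Do the movers keep to $P$-stable manipulations, and can the first mover still compute what to do?

Figure~\ref{fig:ex} shows that the first question has a negative answer. The movers are $a$ and then $b$. If $b$ ranks $2$ above $4$, the outcome is the truthful matching $\mu_P$. If instead she rejects $2$, he proposes to $a$. If $a$ accepts him, then $1$ displaces $3$ from $c$, and $3$ proposes to $a$. Only if $a$ turns $3$ down does he reach $b$. As soon as $a$ rejects $2$, he goes to $d$, the algorithm stops, and $b$ is left with $4$.

Thus $b$ gives up $2$ exactly when $a$ has ranked $2$ above both $1$ and $3$. Woman $a$ does so, since she obtains $2$ instead of $1$. The resulting matching $\mu$ is better than $\mu_P$ for both movers, and the pair $(3,a)$ blocks it. Had they moved simultaneously, $\mu_P$ would have been the only outcome of a pure Nash equilibrium.

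\begin{figure}[ht]
\[
\begin{array}{|c|cccc|c|cccc|cccc|}
\hline
\text{Men}&\multicolumn{4}{c|}{P(M)}&\text{Women}&\multicolumn{4}{c|}{P(W)}&\multicolumn{4}{c|}{\text{Stated}}\\
\hline
1:&a&c&d&b& a:&3&2&\underline{1}&4& \underline{2}&3&1&4\\
2:&b&a&d&c& b:&3&\underline{2}&4&1& \underline{3}&4&2&1\\
3:&c&a&b&d& c:&1&\underline{3}&2&4& \underline{1}&3&2&4\\
4:&b&d&a&c& d:&\underline{4}&1&2&3& \underline{4}&1&2&3\\
\hline
\end{array}
\]
\caption{Manipulation by $a$ in anticipation of $b$. The underlined entries give $\mu_P$ and the equilibrium outcome $\mu=\{(1,c),(2,a),(3,b),(4,d)\}$.}
\label{fig:ex}
\end{figure}

\paragraph{Our Contributions:}
We answer the second question for every number of movers. All lists are complete, the lists of the men and of the remaining women are fixed, and equilibria are pure and subgame perfect. To single out one outcome, we let an indifferent mover break ties lexicographically in favor of the later movers. Deciding whether the first mover obtains a given man or a better one then has the following complexity.
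\[
\begin{array}{|l|l|}
\hline
\text{Number of movers}&\text{Complexity}\\
\hline
k\le 3&\text{polynomial time}\\
k=4&\text{NP-complete}\\
\text{fixed }k\ge 5&\Sigma^p_{k-3}\text{-complete}\\
k\text{ part of the input}&\text{PSPACE-complete}\\
\hline
\end{array}
\]
The lower bounds do not depend on the rule for ties, since in our hard instances all equilibria give the same answer. They do use women who are not movers; we do not settle the case in which every woman moves.

The number of outcomes is not the source of hardness, as $k$ movers can attain at most $n^k$ matchings. The difficulty is that the first mover's list decides which of these remain available to the others. Our algorithm for three movers rests on two facts. First, the last two movers always reach the best available matching in a certain fixed ranking. Second, the $n!$ lists of the first mover can be represented by the walks in a graph with $O(n^3)$ vertices, so that the availability of a matching is witnessed by a single arc. She then only needs a walk that contains one kind of arc and avoids another.

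With a fourth mover, the last three women can check whether a list encodes a satisfying assignment of a formula. Each additional mover then contributes one quantifier.

\paragraph{Related Work:}
The case $k=1$ is solved in \cite{TST01}. Gupta et al.\ \cite{GIM15,GIM16} list all the partners that one woman can attain, and prove that her partner determines the whole matching. Section~\ref{sec:list} extends both results to several women. Vaish and Garg \cite{VG17} show that a lone manipulator's optimal outcome is stable for the true lists and can be reached by promoting a single man.

For coalitions, Kobayashi and Matsui \cite{KM10} characterize the attainable matchings by reachability in a graph of rejected suitors. Shen, Deng and Tang \cite{SDT21} use this graph to compute Nash equilibria of the simultaneous game, and prove hardness results for strong equilibria. Our Lemma~\ref{lem:two} is implicit in these two papers; we include a short proof. Lemma~\ref{lem:last}(b) is in the spirit of the sisterhood theorem of Gonczarowski and Friedgut \cite{GF13}. Bailey \cite{B26} gives an example in which myopic best responses cycle.

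The closest complexity result is due to Kawase, Yamaguchi and Yokoi \cite{KYY}. They prove PSPACE-completeness, with a dichotomy by list length, for a decentralized market in which workers irrevocably accept or reject individual offers. No lists are submitted in their game. That successive decision makers can produce successive levels of the polynomial hierarchy is known from Jeroslow's work on multilevel programming \cite{J85}, and the simulation of circuits by stable matching instances goes back to Subramanian \cite{Sub94}. We know of no earlier complexity result for the present game with $k\ge2$.

\section{Preliminaries}

We follow the notation of \cite{GIM15}. There is a set $M$ of $n\geq 2$ men and a set $W$ of $n$ women. A \emph{strategy} $Q$ gives each person $x$ a complete, strictly ordered list $Q(x)$. Replacing the list of $w$ by $L$ gives the strategy $(Q(-w),L)$. The partner of $x$ in a matching $\mu$ is $\mu[x]$.

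In GS-M, a single man proposes to the first woman on his list who has not rejected him. Each woman keeps her best proposer so far and rejects the others. We regard a proposal and the rejection it causes as two consecutive events. The output $\mu_Q$ does not depend on the order of the proposals. It is $Q$-stable, and every man weakly prefers it to every other $Q$-stable matching \cite{GS62,GI89}.

The men's lists never change in this paper. For a perfect matching $\mu$ and a woman $w$, let
\[
A_\mu(w)=\{m\in M\mid w\ge \mu[m]\text{ in }Q(m)\},\qquad D_\mu(w)=A_\mu(w)\setminus\{\mu[w]\}.
\]
In any run of GS-M with output $\mu$, these are the men who propose to $w$, called \emph{active} for $w$, and the men whom she rejects. A perfect matching $\mu$ is $Q$-stable if and only if, for each $w$, the first man of $A_\mu(w)$ in $Q(w)$ is $\mu[w]$.

An instance of our game consists of a strategy $Q$, a set of movers $K=\{w_1,\dots,w_k\}\subseteq W$, and a true list $P(w)$ for each mover. Let $\cQ_K$ be the family of strategies that agree with $Q$ outside $K$. For $i=1,\dots,k$, mover $w_i$ sees the earlier announcements and announces a complete list. This produces some $Q'\in\cQ_K$, and each mover $w$ evaluates $\mu_{Q'}[w]$ by $P(w)$. A subgame is again an instance, in which the announced lists have become part of $Q$.

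An \emph{equilibrium} always means a pure subgame perfect equilibrium. It prescribes a list after every sequence of earlier announcements, and that list gives the mover her best partner subject to the prescribed continuation. In a \emph{canonical} equilibrium, $w_i$ always chooses a list whose outcome $\mu$ lexicographically maximizes
\[
(\mu[w_i],\mu[w_{i+1}],\dots,\mu[w_k]),
\]
where each coordinate is compared by the true list of the woman concerned. Such an equilibrium exists by backward induction. Theorem~\ref{thm:list}, applied to the subgame, shows that this tuple determines $\mu$. Hence every instance has a unique \emph{canonical outcome}.

\begin{description}
\item[Problem:] Given an instance and a man $m$, decide whether the canonical outcome $\mu$ satisfies $\mu[w_1]\ge m$ in $P(w_1)$.
\end{description}

\section{Listing attainable matchings}\label{sec:list}

Let $\cO=\{\mu_{Q'}\mid Q'\in\cQ_K\}$ be the set of \emph{attainable} matchings. A list $L$ \emph{allows} $\mu$ if $\mu=\mu_{Q'}$ for some $Q'\in\cQ_K$ with $Q'(w_1)=L$. The following algorithm finds $\cO$, together with sets $G_\mu\subseteq D_\mu(w_1)$ that describe which lists allow $\mu$. These sets are initially empty.

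\medskip\noindent\textbf{Algorithm 1.} For every choice of an ordered pair $(m_w,s_w)$ of distinct men for each $w\in K$:
\begin{enumerate}
\item Give each mover $w$ a list beginning $m_w,s_w$, and let $\mu$ be the output of GS-M.
\item If $\mu[w]=m_w$ for all $w\in K$, record $\mu$. If in addition $s_{w_1}\in D_\mu(w_1)$, add $s_{w_1}$ to $G_\mu$.
\end{enumerate}

\begin{theorem}\label{thm:list}
An attainable matching is determined by the partners of the movers, so $|\cO|\le n^k$. For fixed $k$, Algorithm~1 lists $\cO$ in $O(n^{2k+2})$ time. If $\mu\in\cO$ and $D_\mu(w_1)=\emptyset$, then every list allows $\mu$. Any other $\mu\in\cO$ is allowed by $L$ if and only if the first man of $A_\mu(w_1)$ in $L$ is $\mu[w_1]$ and the second belongs to $G_\mu$.
\end{theorem}

The proof uses a variant of GS-M, which we will also need in the next section. Take $J\subseteq W$ and a set $X_w\subseteq M$ for each $w\in J$. In the procedure $\Hold$, the men and the women outside $J$ behave as in GS-M on $Q$. A woman $w\in J$ keeps \emph{all} her proposers from $X_w$ and rejects all others. A man rejected by every woman stays single. The procedure runs, in any fixed order, until no man can propose.

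\begin{lemma}\label{lem:hold}
Consider a run of GS-M on a strategy $Q'$ that agrees with $Q$ outside $J$.
\begin{enumerate}
\item[(a)] Every proposal made before any $w\in J$ has rejected a man of $X_w$ is also made in $\Hold$.
\item[(b)] If no $w\in J$ ever rejects a man of $X_w$, then in $\Hold$ the women of $J$ keep at most $|J|$ men in total.
\item[(c)] If $X_w=\{\mu_{Q'}[w]\}$ for all $w\in J$, then $\Hold$ ends with the matching $\mu_{Q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction that every event in this initial part of the run also occurs in $\Hold$. If $m$ proposes to $w$, then all the women he prefers to $w$ have rejected him. They do so in $\Hold$, so he proposes to $w$ there. If $w\in J$ rejects $m$, then $m\notin X_w$, and she rejects him in $\Hold$. If $w\notin J$ rejects $m$, then she has received proposals from $m$ and from a man she ranks higher. She receives both in $\Hold$, and again rejects $m$.

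(b) Every woman receives a proposal in GS-M. By (a), each of the $n-|J|$ women outside $J$ receives one in $\Hold$, and so ends with a man. Only $|J|$ men remain.

(c) Let $\mu=\mu_{Q'}$. By (a), every man $m$ proposes to $\mu[m]$ in $\Hold$. Suppose that one of these proposals is rejected, and let the first such rejection be of $m$ by $w=\mu[m]$. Then $w\notin J$, and she has a proposal from a man $m'$ whom she ranks higher. Since $\mu[m']$ has not rejected $m'$, he prefers $w$ to $\mu[m']$. This contradicts the $Q'$-stability of $\mu$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $Q$ be any strategy, $\mu=\mu_Q$, and $L$ a list for a woman $w$. Suppose that $|A_\mu(w)|=1$, or that the first two men of $A_\mu(w)$ are the same, in the same order, in $L$ and in $Q(w)$. Then $\mu_{(Q(-w),L)}=\mu$.
\end{lemma}

\begin{proof}
Let $Q'=(Q(-w),L)$ and $\mu'=\mu_{Q'}$. The matching $\mu$ is $Q'$-stable, so all men weakly prefer $\mu'$ to $\mu$, and $A_{\mu'}(w)\subseteq A_\mu(w)$. It suffices to show that $\mu'[w]$ is the first man of $A_{\mu'}(w)$ in $Q(w)$. Then $\mu'$ is $Q$-stable, and the men also weakly prefer $\mu$ to $\mu'$.

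This is clear if $|A_\mu(w)|=1$. Otherwise let $m_1,m_2$ be the first two men of $A_\mu(w)$. It is again clear if either of them lies in $A_{\mu'}(w)$. Suppose that neither does, and run $\Hold$ with $J=\{w\}$ and $X_w=\{m_1,m_2\}$. By Lemma~\ref{lem:hold}(b) applied to $Q'$, woman $w$ keeps at most one man. Under $Q$, however, both men propose to her before she rejects either. By Lemma~\ref{lem:hold}(a) she keeps both, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
The first assertion follows from Lemma~\ref{lem:hold}(c) with $J=K$. Algorithm~1 makes at most $n^{2k}$ runs of GS-M, each in $O(n^2)$ time, and records only attainable matchings.

Let $\mu=\mu_{Q'}$ with $Q'\in\cQ_K$. By Lemma~\ref{lem:two}, we may replace the movers' lists, one at a time, by any lists that begin with their first two active men. (For a mover with only one active man, the second entry is arbitrary.) Hence $\mu$ is recorded, and the second active man in $Q'(w_1)$, if there is one, is added to $G_\mu$. The stated condition on $L$ is therefore necessary.

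Conversely, let $L$ satisfy the condition, with second active man $s\in G_\mu$. In the run that added $s$ to $G_\mu$, Lemma~\ref{lem:two} lets us replace the list of $w_1$ by $L$. If $D_\mu(w_1)=\emptyset$, it lets us do so for any $L$ in any run with output $\mu$.
\end{proof}

\section{Algorithm for three movers}\label{sec:three}

We work backwards from the last mover, whom we call $c$. An attainable matching $\mu$ is \emph{settled} if $\mu[c]$ is the best man of $A_\mu(c)$ according to $P(c)$.

\begin{lemma}\label{lem:last}
Let $Q''$ be obtained from $Q'\in\cQ_K$ by replacing the list of $c$ with a best response, and let $\mu=\mu_{Q'}$ and $\nu=\mu_{Q''}$.
\begin{enumerate}
\item[(a)] The matching $\nu$ is settled.
\item[(b)] If $\mu$ is settled, then $A_\mu(w)\subseteq A_\nu(w)$ for every woman $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $c$ moves an active man to the front of her list, the run is unchanged until he proposes to her, and she then keeps him. So no active man is better than the partner given by a best response.

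(b) We have $\nu[c]\ge\mu[c]$ in $P(c)$. Since $\mu$ is settled, $c$ does not reject $\nu[c]$ under $Q'$. Run $\Hold$ with all other lists as in $Q'$, with $J=\{c\}$ and $X_c=\{\nu[c]\}$. By Lemma~\ref{lem:hold}(a) it makes every proposal made under $Q'$, and by Lemma~\ref{lem:hold}(c) it ends with $\nu$.
\end{proof}

Let $b$ be the mover before $c$. Write $\nu\succ\mu$ if $(\nu[b],\nu[c])$ is lexicographically better than $(\mu[b],\mu[c])$ according to $P(b)$ and $P(c)$.

\begin{lemma}\label{lem:pair}
If $b$ and $c$ are the only movers, the canonical outcome is the $\succ$-greatest settled matching.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:list}, $\succ$ orders $\cO$ linearly. By Lemma~\ref{lem:last}(a), every list of $b$ leads to a settled matching. It remains to show that some list leads to the greatest one, say $\mu$.

Take lists of $b$ and $c$ that produce $\mu$. By Lemma~\ref{lem:two} we may assume that $b$ ranks $\mu[b]$ first. Let $\nu$ be the outcome when $c$ best responds to this list. By Lemma~\ref{lem:last}(b), $\mu[b]$ still proposes to $b$, so $\nu[b]=\mu[b]$. Also $\nu[c]\ge\mu[c]$ in $P(c)$, and $\nu$ is settled. Hence $\nu=\mu$.
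\end{proof}

Now let the movers be $a,b,c$, in this order. If $a$ announces $L$, the canonical outcome of the subgame is the $\succ$-greatest settled matching allowed by $L$. To obtain $\mu$, she must allow $\mu$ and disallow every settled $\nu\succ\mu$. One list has to meet all these requirements, and its first two entries need not be enough for that.

We build the list from the front. If $X$ is the set of men listed so far, define its \emph{state} to be
\[
\sigma(X)=\bigl(\{\mu\in\cO\mid X\cap A_\mu(a)=\emptyset\},\ \{\mu\in\cO\mid X\cap D_\mu(a)=\emptyset\}\bigr).
\]
The key lemma shows that the $2^n$ sets $X$ have only $O(n^3)$ states.

\begin{lemma}\label{lem:state}
For every $X\subseteq M$, either $\sigma(X)=(\emptyset,\emptyset)$, or $\sigma(X)=\sigma(Y)$ for some $Y\subseteq X$ with $|Y|\le3$.
\end{lemma}

\begin{proof}
Run $\Hold$ with $J=\{a,b,c\}$, $X_a=X$ and $X_b=X_c=\emptyset$. Let $Y\subseteq X$ be the set of men whom $a$ keeps.

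Take any $\mu\in\cO$ and a run of GS-M, on a strategy in $\cQ_K$, that produces it. If $X$ meets $A_\mu(a)$, then the first man of $X$ to propose to $a$ belongs to $Y$, by Lemma~\ref{lem:hold}(a). If $X$ meets $D_\mu(a)$, consider the first man of $X$ whom $a$ rejects. His proposal precedes that rejection, so he too belongs to $Y$. Thus $\sigma(X)=\sigma(Y)$.

If $\sigma(X)\ne(\emptyset,\emptyset)$, then $X\cap D_\mu(a)=\emptyset$ for some $\mu\in\cO$. Lemma~\ref{lem:hold}(b) then gives $|Y|\le3$.
\end{proof}

Define a directed graph $H$ on the states. For each state $\sigma(X)$ and each man $x$, there is an arc labeled $x$ from $\sigma(X)$ to $\sigma(X\cup\{x\})$. This is well defined, because $\sigma(X\cup\{x\})$ is the componentwise intersection of $\sigma(X)$ and $\sigma(\{x\})$. The arc \emph{marks} $\mu\in\cO$ if
\[
X\cap A_\mu(a)\ne\emptyset,\qquad X\cap D_\mu(a)=\emptyset,\qquad x\in G_\mu .
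\]
This also depends only on $\sigma(X)$ and $x$. Finally, add a source with one unlabeled arc to $\sigma(\emptyset)$, which marks every $\mu\in\cO$ with $D_\mu(a)=\emptyset$. A walk is \emph{complete} if it goes from the source to $\sigma(M)$.

\begin{lemma}\label{lem:walk}
A subset of $\cO$ is the set of matchings allowed by some list if and only if it is the set of matchings marked along some complete walk.
\end{lemma}

\begin{proof}
Reading a list from the front gives a complete walk. The first two conditions for marking say that $X\cap A_\mu(a)=\{\mu[a]\}$. So, by Theorem~\ref{thm:list}, the walk marks exactly the matchings that the list allows.

Conversely, take a complete walk. An arc whose label $x$ has already occurred is a loop. It marks nothing, since $x\in X$ and $G_\mu\subseteq D_\mu(a)$. For the same reason, all arcs leaving $\sigma(M)$ are loops that mark nothing. We may therefore delete repeated labels and append the missing men, which gives a list whose walk has the same marks.
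\end{proof}

\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Run Algorithm~1 and construct $H$.
\item For each settled $\mu$, take a copy of $H$ and delete every arc that marks a settled $\nu\succ\mu$. Accept $\mu$ if some remaining complete walk uses an arc that marks $\mu$.
\item Output the accepted $\mu$ for which $(\mu[a],\mu[b],\mu[c])$ is lexicographically best.
\end{enumerate}

\begin{theorem}\label{thm:three}
With at most three movers, the canonical outcome can be computed in $O(n^8)$ time.
\end{theorem}

\begin{proof}
For one mover, use Algorithm~1. For two, use Algorithm~1 and Lemma~\ref{lem:pair}. For three, Lemmas~\ref{lem:pair} and~\ref{lem:walk} show that Algorithm~2 accepts $\mu$ exactly when $\mu$ is the canonical outcome after some list of $a$. Its output is therefore correct, and the walk supplies the list.

Algorithm~1 takes $O(n^8)$ time. By Lemma~\ref{lem:state}, all states occur among $\sigma(M)$ and the $\sigma(Y)$ with $|Y|\le3$. We store them in a trie as bit vectors of length $O(n^3)$. There are $O(n^4)$ arcs. For each arc, $O(n^3)$ time suffices to find its head, its marks, and a $\succ$-maximal settled matching among them, if any. Each of the $O(n^3)$ tests in Step~2 then takes $O(n^4)$ time, by one search forward from the source and one backward from $\sigma(M)$.
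\end{proof}

\section{Complexity for four or more movers}

\begin{theorem}\label{thm:hard}
Our Problem is $\Sigma^p_{k-3}$-complete for each fixed $k\ge4$, and PSPACE-complete when $k$ is part of the input. Hardness holds for instances in which $m$ is the true first choice of $w_1$ and she obtains him either in every equilibrium or in none.
\end{theorem}

\begin{proof}
\emph{Membership.} We show by induction on $k\ge3$ that the canonical outcome is computable in polynomial time with a $\Sigma^p_{k-3}$ oracle, where $\Sigma_0^p=\mathrm{P}$. Theorem~\ref{thm:three} is the base case. For $k\ge4$, consider the question whether some list of $w_1$ leads to a subgame whose canonical outcome gives the $k$ movers prescribed partners. By guessing the list and using the induction hypothesis, we see that this question is in $\mathrm{NP}^{\Sigma^p_{k-4}}=\Sigma^p_{k-3}$. Asking it for all $n^k$ tuples identifies the movers' partners in the canonical outcome, and $\Hold$ recovers the matching.

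Our Problem asks whether some list of $w_1$ leads to a subgame whose canonical outcome gives her $m$ or better. It is in $\Sigma^p_{k-3}$ by the same guess. For unbounded $k$, a depth-first evaluation of the game tree uses polynomial space.

\medskip\noindent
\emph{The formula game.} Let $q=k-3$. Let $\psi$ be a CNF formula with variables $\xi_1,\dots,\xi_N$ and clauses $C_1,\dots,C_r$. Each variable is owned by one of the players $a_1,\dots,a_q$, who assign values to their variables in this order. Team $T$ consists of the $a_i$ with $i\equiv q\pmod 2$, and wins if $\psi$ is satisfied. The others form team $F$, which wins otherwise.

Whether the team of $a_1$ can force a win is the truth problem for formulas with $q$ alternating quantifier blocks, the first existential, and a CNF matrix for odd $q$ or a DNF matrix for even $q$. It is $\Sigma^p_q$-complete for fixed $q$, and PSPACE-complete for unbounded $q$ \cite{S76,W76}.

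Our movers are $a_1,\dots,a_q,b,c,d$, in this order, and we add $b$ to team $F$. The lists of the $a_i$ will encode an assignment. Then $b$ either concedes or names a clause, and $c$ tries to name a variable that satisfies that clause. Woman $d$ decides whether to start a chain of rejections that checks the answer.

\medskip\noindent
\emph{The men.} We introduce the following men, each \emph{addressed} to one mover.
\begin{itemize}
\item To $v\in\{a_1,\dots,a_q\}$: a man $e_v$, a man $x_i$ for each variable $\xi_i$ that she owns, and a \emph{prize} $z_v$.
\item To $b$: men $e_b,h_1,\dots,h_r$ and a prize $z_b$.
\item To $c$: a man $y_i$ for each $i\in I=\{0,1,\dots,N,T,F\}$. We also write $e_c$ for $y_0$.
\item To $d$: men $e_d,p_1,p_2$, and a man $g_S$ for each certificate $S$, as defined next.
\end{itemize}
If $v$ owns $\xi_i$, let $E_i$ consist of $e_v$ and all $x_{i'}$ addressed to $v$ with $i'\le i$. The \emph{certificates} are the sets
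\[
S_T=\{e_b,y_T,p_2\},\qquad S_F=\{y_F,p_1\},\qquad S_{j,i,x}=\{h_j,y_i,x,p_1\}.
\]
Here $S_{j,i,x}$ is present if $C_j$ contains the literal $\xi_i$ and $x=x_i$, or if $C_j$ contains $\neg\xi_i$ and $x\in E_i\setminus\{x_i\}$. There are also men addressed to nobody: $o_i$ for $i\in I$, and $u_0,u_1,\dots,u_t$, where $t$ is the number of variables owned by team $T$.

\medskip\noindent
\emph{The other women.} For each certificate $S$ there is a woman $\rho_S$, who ranks $g_S$ first. The remaining women stand in three \emph{lines}. Each has a \emph{resident}, a man whom she ranks last. We specify the lines by listing their residents in order:
\[
\begin{array}{ll}
\text{Line 1:}& y_1,\dots,y_N,\ y_T,\ y_F,\ u_0,\ p_1;\\[2pt]
\text{Line 2:}& o_0,\ h_1,\dots,h_r,\ x_1,o_1,\ x_2,o_2,\ \dots,\ x_N,o_N,\ o_T,\ (z_v)_{v\in F},\ o_F;\\[2pt]
\text{Line 3:}& u_1,\dots,u_t,\ (z_v)_{v\in T},\ p_2.
\end{array}
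\]
Let $f_i$ be the woman whose resident is $o_i$. The only men who are not residents are the $e_v$, one for each mover, and the $g_S$, one for each $\rho_S$. So there are equally many men and women, and their number is polynomial.

\medskip\noindent
\emph{The lists.} The list of $g_S$ begins $d,\rho_S$. The list of any other man begins with those of the following items that apply to him, with repetitions omitted:
\begin{enumerate}
\item the woman whose resident he is;
\item the mover to whom he is addressed;
\item all $\rho_S$ such that he belongs to $S$;
\item the woman $f_i$, if he is $y_i$;
\item all women of his \emph{exit line}, in order.
\end{enumerate}
The exit line is Line~1 for $e_d$ and the $o_i$. It is Line~2 for the $y_i$, the $u_i$, and the men addressed to team $F$. It is Line~3 for $p_1$, $p_2$ and the men addressed to team $T$. The true lists of the movers begin
\[
P(a_i):\ z_{a_i};\qquad P(b):\ z_b,e_b;\qquad P(c):\ y_1,\dots,y_N,y_T,y_F;\qquad P(d):\ p_2,p_1,e_d.
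\]
All unspecified parts of lists are filled in arbitrarily.

\medskip\noindent
\emph{The run of GS-M.} Fix arbitrary announced lists. They define an assignment $\alpha$, in which $\xi_i$ is true if and only if its owner ranks $x_i$ first in $E_i$. A mover $v$ can realize any assignment of her variables with $z_v$ at the front of her list. After $z_v$, she lists the $x_i$ of her true variables by decreasing index, then $e_v$, and then the rest. Let $\beta$ be the first of $e_b,h_1,\dots,h_r$ in the list of $b$, and let $y_\gamma$ be the first of the $y_i$ in the list of $c$.

Let every man make his first proposal, and then let each rejected $g_S$ propose to $\rho_S$, who keeps him for good. If $d$ has kept $e_d$, the run is over and each mover $v$ has $e_v$. Otherwise $d$ holds some $g_S$, and we say that she \emph{selects} $S$. Now $e_d$ is the only single man and $\rho_S$ is the only single woman. The run continues with one single man at a time until $\rho_S$ receives a proposal.

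Call a woman in a line \emph{fresh} if only her resident has proposed to her. When the single man starts on his exit line and that line has a fresh woman, the effect is that \emph{the first fresh woman of the line rejects her resident}. Indeed, every man held by a non-fresh woman of the line has that line as his exit, and has finished items 1--4 of his list. When such a man is single, he proposes to the first woman of the line who has not rejected him. A proposal to a non-fresh woman again leaves such a man single. None of them can skip a fresh woman, and no proposal is repeated. So the first fresh woman eventually receives a proposal, and she prefers it to her resident.

The run therefore goes through the following stages. It ends as soon as a man of $S\cup\{g_S\}$ is rejected by the mover to whom he is addressed, since he then goes on to $\rho_S$. The women $\rho_{S'}$ with $S'\neq S$ reject all further proposers and have no effect.

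\emph{Stage 1.} Man $e_d$ enters Line~1, and the men $y_1,\dots,y_N,y_T,y_F$ are released in turn. Each proposes to $c$, who rejects some $y_i$. That man displaces $o_i$ from $f_i$, and $o_i$ enters Line~1 and releases its next resident. At the end $c$ holds $y_\gamma$, the only fresh woman among the $f_i$ is $f_\gamma$, and $u_0$ is released.

\emph{Stage 2.} Man $u_0$ enters Line~2, and the remaining residents before $o_\gamma$ are released in turn. Each proposes to his mover, who rejects one man. If she is in team $F$, that man enters Line~2. If she is in team $T$, which happens at most $t$ times, he enters Line~3 and releases some $u_i$, who enters Line~2. Finally $o_\gamma$ is released. He enters Line~1 and releases $p_1$, who proposes to $d$.

\emph{Stage 3.} Woman $d$ rejects $g_S$ or $p_1$. This ends the run unless $S=S_T$ and she rejects $p_1$. In that case $\gamma=T$, as $y_T$ has not been rejected by $c$, and so all of $u_1,\dots,u_t$ have been released. Man $p_1$ enters Line~3, and the prizes of team $T$ are released in turn. Each causes a rejection that sends another man into Line~3. Finally $p_2$ proposes to $d$, who rejects $g_S$ or $p_2$, and the run ends.

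In particular, no man reaches the arbitrary part of his list. Call $\gamma$ \emph{valid} in the following three cases:
\begin{itemize}
\item $\gamma=F$;
\item $\gamma=T$ and $\beta=e_b$;
\item $\gamma=i\in\{1,\dots,N\}$, $\beta=h_j$, and the value of $\xi_i$ in $\alpha$ satisfies $C_j$.
\end{itemize}

\begin{claim}\label{cl:valid}
Woman $d$ can select a certificate for which $p_1$ proposes to her if and only if $\gamma$ is valid.
\end{claim}

\begin{proof}
Man $p_1$ proposes to $d$ exactly when no man of $S$ is rejected by his mover in Stages~1 and~2. For $S_F$, this means $\gamma=F$. For $S_T$, it means $\gamma=T$ and $\beta=e_b$; here we use that $z_b$ comes after $o_T$ and so is not released. For $S_{j,i,x}$ it requires $\gamma=i$. Stage~2 then ends at $o_i$, by which time $b$ has seen exactly $e_b,h_1,\dots,h_r$, and the owner of $\xi_i$ has seen exactly $E_i$. The remaining conditions are thus that $\beta=h_j$ and that the owner ranks $x$ first in $E_i$. A certificate with this $x$ is present exactly when the value of $\xi_i$ satisfies $C_j$.
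\end{proof}

Say that a team is \emph{rewarded} if all its prizes propose to their movers and no prize of the other team does.

\begin{claim}\label{cl:reward}
In every equilibrium, after any lists of $a_1,\dots,a_q$, team $T$ is rewarded if $\alpha$ satisfies $\psi$, and team $F$ is rewarded otherwise.
\end{claim}

\begin{proof}
Consider $d$ first. If $\gamma$ is not valid, she can obtain neither $p_1$ nor $p_2$. She therefore keeps $e_d$, and $c$ receives $y_0$. If $\gamma=T$ is valid, she obtains $p_2$, for example by a list beginning $p_2,g_{S_T}$. For any other valid $\gamma$ she cannot obtain $p_2$, and she obtains $p_1$ by Claim~\ref{cl:valid}. So for valid $\gamma$, every best response of $d$ completes Stage~2 and gives $y_\gamma$ to $c$. Moreover, team $T$ is rewarded if $\gamma=T$, team $F$ is rewarded if $\gamma=F$, and otherwise no prize is released.

It follows that $c$ chooses a valid $\gamma$, and chooses $F$ only if nothing else is valid. Thus $\gamma=T$ if $\beta=e_b$, and $\gamma=F$ if and only if $\beta=h_j$ for a clause $C_j$ that $\alpha$ violates.

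If $\alpha$ violates some $C_j$, then $b$ obtains $z_b$ by a list beginning $z_b,h_j$. Hence she obtains him in equilibrium, which forces $\gamma=F$. If $\alpha$ satisfies $\psi$, then $z_b$ is never released, and every list gives $b$ the partner $\beta$. She chooses $\beta=e_b$, and then $\gamma=T$.
\end{proof}

Fix any equilibrium. We show by downward induction on $i$ that, after any lists of $a_1,\dots,a_i$, the team that can force a win from the corresponding partial assignment is rewarded. Claim~\ref{cl:reward} is the case $i=q$. Suppose that the statement holds for $i\geq 1$, and let $a_i$ be about to move. If her team can force a win, she can announce a winning assignment with $z_{a_i}$ first, and so obtain her first choice. She therefore obtains him in equilibrium, and the rewarded team must be hers. If her team cannot force a win, then every list leads to the other team being rewarded. This completes the induction.

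The step for $i=1$ shows that $a_1$ obtains $z_{a_1}$ if and only if her team can force a win in the formula game. Taking $m=z_{a_1}$ proves the theorem.
\end{proof}

Finally, we note that the hardness depends on the requirement that announced lists be complete. This follows from two classical facts about lists that may be incomplete. First, all stable matchings of a strategy match the same people \cite{GS85}. Second, if a woman alone replaces her true list by another, no stable matching of the new strategy gives her a partner better than her best stable partner in the old one \cite{DGS87}.

\begin{proposition}
If the movers may announce incomplete lists, and regard being single as worst, then the outcome of some equilibrium can be computed in polynomial time, even when $k$ is part of the input.
\end{proposition}

\begin{proof}
When $w$ is to move, let $R$ consist of the fixed lists, the lists announced so far, and the true lists of the remaining movers. Let $\nu$ be the women-optimal $R$-stable matching, which is found by the women-proposing algorithm. We prescribe that $w$ truncates her true list just after $\nu[w]$, or announces all of it if she is single in $\nu$.

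The matching $\nu$ remains stable. By the first fact, if $w$ truncates then she is matched in every stable matching of the new strategy. Hence every stable matching of the new strategy is $R$-stable and gives her $\nu[w]$. By induction, the prescribed play from any position ends in an $R$-stable matching that gives $w$ the partner $\nu[w]$. If she announces $L$ instead, it ends in an $(R(-w),L)$-stable matching, which by the second fact is no better for her. So the prescription is an equilibrium.
\end{proof}

\end{document}
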